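# A log log k Threshold for Shattering Grids by Unions of k Flats

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask when a complete grid $\{0,\dots,q-1\}^n$ can witness the $O(dk\log k)$ bound of Blumer et al. on the VC dimension of unions of $k$ concepts. Reyzin showed that planar grids and line segments cannot, and suggested trying higher dimensions. We take as concepts the flats of dimension less than $d$, a class of VC dimension at most $d$, and find a threshold at $d=\Theta(\log\log k)$. Fix $\varepsilon>0$. If $(1+\varepsilon)\log_2\log_2k\le d\le\log_2k$, then unions of $k$ flats shatter a grid of $\Omega(dk\log k)$ points. If $2\le d\le(1-\varepsilon)\log_3\log_2k$, then every grid they shatter has $o(dk\log k)$ points, whatever $q$ and $n$ may be. For line segments, higher-dimensional grids give superlinear bounds, but never more than $O(k\sqrt{\log k})$.

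## 1 Introduction

For a concept class $C$, let $T_k(C)$ be the class of unions of $k$ members of $C$. Let $f(k,d)$ be the largest VC dimension of $T_k(C)$ when $C$ has VC dimension at most $d$. Logarithms are to base 2 unless marked otherwise.

Blumer et al. [4] observe that a set of $m\ge d$ points shattered by $T_k(C)$ satisfies $2^m\le(em/d)^{dk}$. This gives $f(k,d)\le2dk\log3k$, and $f(k,d)\le(1+o(1))dk\log k$ as $k\to\infty$. Reyzin [16] obtains the lower bound $\frac85kd$ by shattering the $4\times4$ grid with five line segments. He proves by a parity argument that planar grids cannot give more than $2kd$, and proposes grids in higher dimensions as a way to reach the upper bound.

The upper bound has since been reached by other means. Eisenstat and Angluin [7] and Eisenstat [6] show that $f(k,d)=\Theta(dk\log k)$ for $d\ge2$, and Csikós, Mustafa and Kupavskii [5] attain this order with half-spaces in dimension at least 4. Hoshen and Samotij [11] prove the optimal lower bound for the related problem of $\varepsilon$-nets for lines. All of these arguments are free to choose their point sets.

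The closest work on complete grids concerns hyperplanes and the cube $\{0,1\}^n$. Aaronson et al. [1] show that the number of hyperplanes needed to shatter the cube is $\Omega(2^n/n^2)$ and $O(2^n/n)$, and Johnston [12] improves the second bound to $O(2^n/n^2)$. Johnston's theorem thus gives a grid of order $dk\log k$ when $d$ is about $\log k$.

Our aim is to find how small $d$ can be. A *grid* is a set $G=\{0,\dots,q-1\}^n$ with $q\ge2$. Let $F_d$ consist of the empty set and the flats (affine subspaces) of $\mathbb R^n$ of dimension less than $d$. A set shattered by $F_d$ is affinely independent and lies in one such flat, so $F_d$ has VC dimension at most $d$, with equality when $n\ge d-1$. Define $g(k,d)$ to be the size of the largest grid, over all $q$ and $n$, that is shattered by $T_k(F_d)$. We prove that for fixed $\varepsilon>0$ and $k\to\infty$,

$$
g(k,d)=\begin{cases}\Theta(dk\log k)&\text{if }(1+\varepsilon)\log\log k\le d\le\log k,\\ o(dk\log k)&\text{if }2\le d\le(1-\varepsilon)\log_3\log k.\end{cases}
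$$

Section 2 proves the first line (Proposition 5). It also shows that $(1+o(1))2^n/(n(d-\log n))$ flats are necessary and sufficient to shatter $\{0,1\}^n$, provided $d=o(n)$ and $(d-\log n)/\log\log n\to\infty$. Section 3 proves the second line (Proposition 9) by giving two extensions of Reyzin's parity argument, one for grids with long sides and one for grids with short sides. It ends by returning to line segments.

## 2 Lower Bounds on $g(k,d)$

Call $X\subseteq\{0,1\}^n$ *closed* if its affine hull contains no other point of the cube. Its *dimension* is that of its affine hull. Let $\kappa(n,d)$ be the least $k$ for which $T_k(F_d)$ shatters $\{0,1\}^n$. This is the least $k$ such that every subset of the cube is a union of at most $k$ closed sets of dimension less than $d$.

Two-point sets are closed. Products of nonempty closed sets are closed, and their dimensions add. Say that $x_1,\dots,x_s$ have *private coordinates* if their restrictions to some $s$ coordinates are the $s$ unit vectors. Such a set is closed, since an affine combination of its points that lies in the cube has coefficients in $\{0,1\}$ summing to 1.

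As Johnston [12] does, we find private coordinates with the Sauer–Shelah lemma [17]. It says that a subset of $\{0,1\}^m$ with more than $\sum_{i<s}\binom mi$ points shows all $2^s$ patterns on some $s$ coordinates. To keep the dimension small, we precede this with the doubling argument from Erdős's theorem on complete multipartite hypergraphs [8].

**Proposition 1.** *For every $\varepsilon\in(0,1)$ there are $c,C>0$ such that the following holds for large $n$ and all integers $1\le u\le cn$. Every $A\subseteq\{0,1\}^n$ of density $\delta\ge n^{-3}$ contains a closed set of dimension at most $\log n+C+u$ with at least $(1-\varepsilon)un/\log(2/\delta)$ points.*

*Proof.* Put $\eta=\varepsilon/8$ and $h=\log(2/\delta)$, so that $1\le h\le1+3\log n$. We construct a product $X_1\times X_2\times X_3\subseteq A$.

*The first factor.* Suppose a subset of $\{0,1\}^a\times\{0,1\}^b$ has density $\alpha\ge2^{1-J}$, where $a=\lceil J\rceil$. Choose $x,x'\in\{0,1\}^a$ and $y\in\{0,1\}^b$ uniformly and independently. By Cauchy–Schwarz, the probability that $x\ne x'$ and that both $(x,y)$ and $(x',y)$ lie in the set is at least
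$$\alpha^2-2^{-a}\alpha\ge\alpha^2/2\ge2^{1-2J}.$$
So the set contains the product of a two-point set and a set of density at least $2^{1-2J}$.

Choose $r$ such that $H=2^rh$ lies in $(\eta n/2,\eta n]$. Then $0\le r\le\log n$. Apply the observation successively with $J=h,2h,\dots,2^{r-1}h$. This uses at most $H+r\le2\eta n$ coordinates. It gives $X_1\times A_1\subseteq A$, where $X_1$ is a closed set of dimension $r$ with $H/h$ points, and $A_1$ has density at least $2^{1-H}$.

*The second factor.* Put $a=\lceil2\eta n\rceil$ and $s=\lfloor(1-7\eta)n/H\rfloor$, so that $1\le s\le2/\eta$. Write the points of $A_1$ as $(x,y)$ with $x\in\{0,1\}^a$. For at least a $2^{-H}$ fraction of all $y$, the fiber $Z=\{x:(x,y)\in A_1\}$ has density at least $2^{-H}$, and hence at least $2^{\eta n}$ points.

Fix such a fiber and let $\tau=|Z|/(2(2a)^s)$. As long as some pattern on some $s$ coordinates is shown by at least one but fewer than $\tau$ of the remaining points, delete those points. There are at most $(2a)^s$ such patterns, so at least half of $Z$ survives. By the Sauer–Shelah lemma, the survivors show every pattern on some $s$ coordinates, and they show each one at least $\tau$ times. Thus $Z$ contains at least $\tau^s$ ordered $s$-tuples with private coordinates.

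Averaging over $y$ gives one such tuple $X_2$ and a set $A_2$ of density at least $2^{-(s+1)H-O_\eta(\log n)}$ with $X_2\times A_2\subseteq A_1$.

*The third factor.* At least $(1-4\eta)n-1$ coordinates remain, and $(s+1)H\le(1-6\eta)n$. Hence $|A_2|\ge2^{\eta n}$. For small enough $c$ this exceeds $(en/u)^u$, so $A_2$ contains a set $X_3$ of $u$ points with private coordinates.

The product is closed and has dimension less than $\log n+2/\eta+u$. Its size is $sHu/h\ge(1-8\eta)nu/h$. □

**Proposition 2.** *With the same $\varepsilon,c,C,n,u$, every $A\subseteq\{0,1\}^n$ of density $\delta>0$ is a union of at most*
$$\frac{2^n\,\delta\log(2e/\delta)}{(1-\varepsilon)un}+\frac{2^n}{n^3}$$
*closed sets of dimension at most $\log n+C+u$.*

*Proof.* Remove the sets supplied by Proposition 1 until the density falls below $n^{-3}$, and cover what remains by single points. If a removal lowers the density from $\alpha$ to $\alpha'$, then
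$$\int_{\alpha'}^{\alpha}\log(2/x)\,dx\ge(\alpha-\alpha')\log(2/\alpha)\ge(1-\varepsilon)un2^{-n}.$$
These integrals sum to at most $\int_0^\delta\log(2/x)\,dx=\delta\log(2e/\delta)$. □

To obtain the best leading constant, we first split the labeling according to its patterns on Hamming spheres. This device goes back to Lupanov [14], and spheres are also used in [1].

**Proposition 3.** *For every $\varepsilon>0$ there are $c,C>0$ such that, whenever $\log n+C\le d\le cn$,*
$$\kappa(n,d)\le(1+\varepsilon)\frac{2^n}{n(d-\log n)}.$$

*Proof.* Let $w$ be a large power of 2, and index the coordinates of $\{0,1\}^w$ by $\mathbb F_2^{\log w}$. Let $\sigma(x)$ be the sum of the indices at which $x$ is 1. Every $x$ has exactly one neighbor in $\ker\sigma$, obtained by flipping coordinate $\sigma(x)$. So the spheres of radius 1 around the points of $\ker\sigma$ partition $\{0,1\}^w$ into $2^w/w$ parts. After reflecting coordinates, a sphere consists of the unit vectors. All its subsets are therefore closed and have dimension less than $w$.

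Let $S\subseteq\{0,1\}^w\times\{0,1\}^{n-w}$. For a sphere $K$ in the partition and $P\subseteq K$, put
$$A_{K,P}=\{y:\{x\in K:(x,y)\in S\}=P\}.$$
Then $S$ is the union of the sets $P\times A_{K,P}$. For fixed $K$, the $2^w$ sets $A_{K,P}$ partition $\{0,1\}^{n-w}$. Their densities thus have entropy at most $w$, which gives $\sum_P\delta_P\log(2e/\delta_P)\le w+3$.

Apply Proposition 2 to each nonempty $A_{K,P}$ with a small parameter $\varepsilon'$, its constants $c',C'$, and $u=\lfloor d-\log n-C'-w\rfloor$. This value of $u$ is admissible if $c=c'/2$ and $C$ is large, which also forces $n$ to be large. Taking the product of each resulting set with $P$, we write $S$ as a union of at most
$$\frac{(1+3/w)\,2^n}{(1-\varepsilon')u(n-w)}+\frac{2^{n+w}}{(n-w)^3}$$
closed sets of dimension less than $d$. The claim follows on choosing $\varepsilon'$ small, then $w$ large, and then $C$ large. □

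The term $\log n$ subtracted from $d$ is necessary. To see this we use a theorem of Kupavskii and Weltge [13]: if $\mathcal A$ and $\mathcal B$ both span $\mathbb R^r$ and $\langle a,b\rangle\in\{0,1\}$ for all $a\in\mathcal A$ and $b\in\mathcal B$, then $|\mathcal A||\mathcal B|\le(r+1)2^r$.

**Proposition 4.** *If $n\to\infty$, $d=o(n)$ and $(d-\log n)/\log\log n\to\infty$, then*
$$\kappa(n,d)=(1+o(1))\frac{2^n}{n(d-\log n)}.$$

*Proof.* Proposition 3 gives the upper bound. Put $k=\kappa(n,d)$. A nonempty closed set of dimension less than $d$ is determined by a list of $d$ of its points, so $(2^{nd}+1)^k\ge2^{2^n}$. This proves the lower bound when $d\ge\log^2n$.

Suppose $d<\log^2n$. Put $\tau=\lceil n/\log^2n\rceil$, and call a closed set of dimension less than $d$ *large* if it has at least $\tau$ points. To describe a large set of dimension $r-1$, we choose $r-1$ coordinates that parametrize its affine hull. We then choose the projections to these coordinates of $\tau$ of its points that span the hull. There are at most $dn^d2^{d\tau}=2^{O(n)}$ choices so far.

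Each of the $n$ coordinates is now an affine function on $\mathbb R^{r-1}$ with values in $\{0,1\}$ on these $\tau$ points. Such functions include the constant 1 and the $r-1$ variables, so they span the space of affine functions. By [13], there are at most $(d+1)2^d/\tau$ of them. The number of large sets is therefore at most $2^{n(d-\log n+O(\log\log n))}$.

The upper bound gives $k\le2^n/n$. So in a union of $k$ closed sets, those that are not large cover at most $k\tau=o(2^n)$ points, and there are $2^{o(2^n)}$ possibilities for their union. Since all $2^{2^n}$ labelings occur,
$$2^n\le o(2^n)+kn\big(d-\log n+O(\log\log n)\big).\qquad\square$$

In particular, let $d=o(n)$, $d/\log n\to\infty$ and $k=\kappa(n,d)$. Then $\log k=(1+o(1))n$, and so $2^n=(1+o(1))dk\log k$. For these pairs $(k,d)$, the cube attains $f(k,d)$ up to a factor $1+o(1)$.

**Proposition 5.** *Fix $\varepsilon>0$. If $k\to\infty$ and $(1+\varepsilon)\log\log k\le d\le\log k$, then $g(k,d)=\Theta(dk\log k)$.*

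*Proof.* The upper bound follows from [4]. For a constant $\beta>0$, put $n=\lfloor\log(\beta dk\log k)\rfloor$, so that $n=(1+o(1))\log k$. Take $c$ from Proposition 3 with its parameter equal to 1, and let $d'=\min(d,\lfloor cn\rfloor)$. For large $k$ we have $d'-\log n\ge\gamma d$, where $\gamma>0$ depends only on $\varepsilon$. Hence
$$\kappa(n,d)\le\kappa(n,d')\le\frac{2^{n+1}}{\gamma nd}\le(2\beta/\gamma+o(1))k.$$
With $\beta=\gamma/3$, the class $T_k(F_d)$ shatters $\{0,1\}^n$, which has at least $\frac\beta2dk\log k$ points. □

## 3 Limitations of Grids for $T_k(F_d)$

A member of $F_d$ contains at most $2^{d-1}$ points of the cube, so the cube cannot meet the upper bound when $d\le(1-\varepsilon)\log\log k$. This says nothing about other grids, where even a line may contain many points. For these we must construct difficult labelings.

We use one observation throughout. The integer points of a flat of dimension less than $d$, if there are any, form a translate of a lattice of rank less than $d$. They therefore fall into at most $r^{d-1}$ residue classes modulo $r$. Moreover, the average of $r$ points from one class is an integer point. The case $r=2$ underlies Reyzin's argument.

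We begin with a bound that does not depend on $q$. Its proof uses the following form of Warren's theorem [15, Theorem 6.2.1]: if $P\ge v\ge2$, then $P$ polynomials of degree at most $D$ in $v$ real variables have at most $(50DP/v)^v$ sign patterns, with zero counted as a sign.

**Proposition 6.** *Let $d,t\ge2$ be integers with*
$$t\ge2^{17}\left(dn\log t+2^dd^2\log^2t\right).$$
*If $T_k(F_d)$ shatters $G=\{0,\dots,q-1\}^n$, then $|G|\le4tk$.*

*Proof.* We will find a family $\mathcal W$ of at most $2^{t/4}$ subsets of $(\mathbb Z/t\mathbb Z)^n$, each of size at least $t/2$, with the following property. Whenever $F\in F_d$ and $|F\cap G|\ge t$, the reduction of $F\cap G$ modulo $t$ contains a member of $\mathcal W$.

Given such an $F$, choose an open half-space $H$ for which $K=F\cap G\cap H$ has exactly $t$ points. Then $K$ is the set of all integer points of a convex set. Its points are distinct modulo $t$, since the segment between two congruent points contains at least $t+1$ integer points.

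*A small set generates half of $K$.* Put $Z=t/2^{d+2}$, so that $Z\ge16$. All but at most $t/8$ points of $K$ lie in classes modulo 2 containing at least $Z$ points of $K$. Let $x$ be in such a class. For every other $z\in K$ in this class, $y=(x+z)/2$ lies in $K$, and $x=2y-z$. Each point belongs to at most two of these pairs $\{y,z\}$, so at least $(Z-1)/3$ of the pairs are mutually disjoint.

Form $Y\subseteq K$ by keeping each point independently with probability $4/\sqrt Z$. The probability that $Y$ contains none of the pairs for $x$ is at most $\exp(-16(Z-1)/(3Z))\le e^{-5}$. The expected number of points of $K$ that are not of the form $2y-z$ with $y,z\in Y$ is thus less than $t/6$. By Markov's inequality, this number exceeds $t/2$ with probability at most $1/3$, and $|Y|$ exceeds $8t/\sqrt Z$ with probability at most $1/2$.

So, with $m=\lfloor16\sqrt{2^dt}\rfloor$, there are $y_1,\dots,y_m\in K$, repetitions allowed, such that at least $t/2$ points of $K$ have the form $2y_i-y_j$. Put
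$$E=\{(i,j):2y_i-y_j\in K\},\qquad W=\{2y_i-y_j\bmod t:(i,j)\in E\}.$$
Then $|W|\ge t/2$. Let $\mathcal W$ be the family of all sets $W$ obtained in this way.

*The family is small.* Write $F$ as the image of an affine map $\psi:\mathbb R^{d-1}\to\mathbb R^n$. Write $y_i=\psi(x_i)$, and write $\psi^{-1}(H)=\{\theta>0\}$ with $\theta$ affine. Together, $\psi$, $\theta$ and the $x_i$ have $v=nd+d+m(d-1)$ real parameters.

The point $2y_i-y_j=\psi(2x_i-x_j)$ is an integer point of $F$. It lies in $K$ exactly when its coordinates lie in $[0,q-1]$ and $\theta(2x_i-x_j)>0$. Hence $E$ is determined by the signs of $P=(2n+1)m^2$ fixed polynomials of degree at most 2 in the parameters. Our assumption on $t$ gives $n\le t$ and $d\le m\le t$, so $v\le P\le3t^3$. There are thus at most $(300t^3)^v\le t^{4v}$ possibilities for $E$.

The residues of the $y_i$ modulo $t$ are determined by the residues of one integer point of $F$, of a basis of its lattice, and of the coefficients of the $y_i$ in that basis. This gives at most $t^v$ possibilities, so $|\mathcal W|\le t^{5v}$. Finally,
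$$v\log t\le2nd\log t+md\log t\le2^{-16}t+2^{-9/2}t<t/20,$$
and therefore $|\mathcal W|\le2^{t/4}$.

*The labeling.* Choose a uniformly random subset $R$ of $(\mathbb Z/t\mathbb Z)^n$, and label a point of $G$ positive if its residue is in $R$. The probability that $R$ contains a member of $\mathcal W$ is at most $2^{-t/4}<1/3$. The fraction of positive points has mean $1/2$, so it is at least $1/4$ with probability at least $1/3$. Some labeling therefore has at least $|G|/4$ positive points, while every member of $F_d$ that avoids the negative points covers fewer than $t$ of them. □

Proposition 6 will suffice when $\log q$ is much larger than $\log\log|G|$. For shorter sides, we label a point according to its squared length and take averages of three points. We first construct the set of permitted squared lengths.

We use the canonical Ramsey theorem of Erdős and Rado [9]. For each $\ell$ there is an $M$ such that any coloring of the increasing triples from $\{1,\dots,M\}$, with any number of colors, admits an $\ell$-element subset and a set $I\subseteq\{1,2,3\}$ with this property: two increasing triples from the subset have the same color exactly when they agree in the positions in $I$.

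**Proposition 7.** *For every $\eta\in(0,1)$ there is an $M$ such that, for all large $N$, some $R\subseteq\{1,\dots,N\}$ with $|R|\ge N^{1-\eta}$ has the following property. If $(w_{ab})$ is a real symmetric $M\times M$ matrix and*
$$\varphi(a,b,c):=w_{ab}+w_{bc}+w_{ca}\in R$$
*for all $a,b,c$, not necessarily distinct, then $w_{aa}=w_{ab}=w_{bb}$ for some $a\ne b$.*

*Proof.* For a large constant $s=s(\eta)$, we arrange three properties.

1. The equation $x+2y=3z$ has only the solutions $x=y=z$ in $R$.
2. No $s\times s$ array of the form $(x_a+y_b)$ has distinct entries all lying in $R$.
3. No symmetric $s\times s$ matrix has all its values $\varphi$ in $R$ and has distinct values on all increasing triples.

Behrend's construction [3] gives a set $R_0\subseteq\{1,\dots,N\}$ of size $N^{1-o(1)}$ with property 1. It consists of integers whose digits in a base $3B$ are less than $B$ and have a prescribed sum of squares. The equation then involves no carries, and a sphere contains no three collinear points.

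Form $R$ by keeping each element of $R_0$ independently with probability $p=N^{-\eta/3}$. An array as in property 2 is determined by its first row and column. A matrix as in property 3 is determined by the $s^2$ values $\varphi(a,a,b)$. The probability that either property fails is therefore at most
$$N^{2s}p^{s^2}+N^{s^2}p^{\binom s3},$$
which tends to 0 if $s$ is large enough. Also $|R|\ge N^{1-\eta}$ with probability tending to 1. Fix an $R$ of this size with all three properties.

Apply the Erdős–Rado theorem to the coloring $\varphi$ with $\ell=2s+3$, and rename the resulting indices $1,\dots,\ell$. Property 3 shows that $I\ne\{1,2,3\}$.

*Case 1: $I=\{1,3\}$.* For $a<b<\ell$, the value $\varphi(a,b,\ell)$ does not depend on $b$. Thus $w_{ab}=x_a-w_{b\ell}$ for suitable numbers $x_a$. For $1\le a\le s$ and $s+2\le c\le2s+1$, we get
$$\varphi(a,s+1,c)=(w_{a,s+1}+x_a)+(w_{s+1,c}-w_{c\ell}).$$
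These values are distinct because $I=\{1,3\}$. This contradicts property 2.

*Case 2: $I$ omits 1 or 3.* Reversing the order if necessary, assume $3\notin I$. Fix $c$ with $4\le c<\ell$, and put $\Delta_a=w_{ac}-w_{a\ell}$ for $a<c$. The equality $\varphi(a,b,c)=\varphi(a,b,\ell)$ gives $\Delta_a+\Delta_b=0$ for all $a<b<c$. There are at least three indices below $c$, so every $\Delta_a$ is zero. Writing $x_a=w_{a\ell}$, we conclude that $w_{ab}=x_a$ for $3\le a<b\le\ell$. Hence
$$\varphi(a,b,\ell)=2x_a+x_b\qquad(3\le a<b<\ell).$$

Suppose $x_3,\dots,x_{\ell-1}$ are distinct. Then changing either $a$ or $b$ alone changes this value, so $I=\{1,2\}$. The array with $3\le a\le s+2<b\le2s+2$ then contradicts property 2.

So $x_a=x_b$ for some $3\le a<b<\ell$, and $3w_{ab}=\varphi(a,b,\ell)\in R$. Now
$$\varphi(a,a,a)+2(3w_{ab})=3\varphi(a,a,b),$$
and property 1 gives $w_{aa}=w_{ab}$. In the same way, $w_{bb}=w_{ab}$. □

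**Proposition 8.** *For every $\eta\in(0,1)$ there is a $C$ with the following property. If $G=\{0,\dots,q-1\}^n$ is shattered by unions of $k$ convex sets of dimension less than $d$, then*
$$|G|\le C\,3^d(nq^2)^\eta k.$$

*Proof.* Take $M$ and $R$ from Proposition 7 with $N=\max(nq^2,N_0)$, where $N_0$ is large and depends only on $\eta$. For an integer $u$, put
$$S=\{z\in G:\|z\|^2-u\in R\}.$$
If $u$ is uniform in $\{-N,\dots,N-1\}$, each point of $G$ lies in $S$ with probability $|R|/(2N)$. We may therefore fix $u$ with $|S|\ge\frac12N^{-\eta}|G|$.

Let $K$ be a convex set of dimension less than $d$ with $K\cap G\subseteq S$. Suppose that $K\cap G$ contains distinct points $z_1,\dots,z_M$, all congruent modulo 3. Every average $(z_a+z_b+z_c)/3$ then lies in $K\cap G$, and so in $S$. Define
$$w_{ab}=\frac{\|z_a\|^2+\|z_b\|^2+4\langle z_a,z_b\rangle}{18}-\frac u3.$$
Then $w_{ab}+w_{bc}+w_{ca}=\|(z_a+z_b+z_c)/3\|^2-u\in R$ for all $a,b,c$. But for $a\ne b$,
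$$w_{aa}+w_{bb}-2w_{ab}=\tfrac29\|z_a-z_b\|^2>0,$$
contradicting Proposition 7.

Thus $|K\cap G|<3^{d-1}M$. Since $k$ such sets cover $S$, we obtain $|G|\le2N^\eta3^{d-1}Mk$. □

The two bounds together account for every grid.

**Proposition 9.** *Fix $\varepsilon\in(0,1)$. As $k\to\infty$, we have $g(k,d)=o(dk\log k)$ uniformly for $2\le d\le(1-\varepsilon)\log_3\log k$.*

*Proof.* Let $T_k(F_d)$ shatter $G=\{0,\dots,q-1\}^n$, and put $\lambda=\log|G|=n\log q$. We may assume $|G|\ge k$. Then $3^d\le\lambda^{1-\varepsilon}$, and the bound of Blumer et al. gives $\lambda=(1+o(1))\log k$. Fix $\gamma>0$ and put $B=2^{19}/\gamma$.

*Case 1: $\log q\ge B\log\lambda$.* Take $t=\lceil\gamma d\lambda\rceil$. For large $k$ we have $\log t\le2\log\lambda$, so
$$2^{17}dn\log t\le2^{18}d\lambda/B\le t/2.$$
Also $2^dd^2\log^2t=o(\lambda)$. Proposition 6 therefore applies and gives $|G|\le(4\gamma+o(1))dk\log k$.

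*Case 2: $\log q<B\log\lambda$.* Since $n\le\lambda$, we have $nq^2\le\lambda^{2B+1}$. Proposition 8 with $\eta=\varepsilon/(4B+2)$ gives $|G|\le C\lambda^{1-\varepsilon/2}k=o(k\log k)$.

Since $\gamma$ was arbitrary, the result follows. □

We finish with Reyzin's class $L$ of line segments, now taken in $\mathbb R^n$. The lower bound below uses the density Hales–Jewett theorem as Alon [2] used it for $\varepsilon$-nets.

**Proposition 10.** *For $k\ge2$, every grid shattered by $T_k(L)$ has $O(k\sqrt{\log k})$ points. On the other hand, for fixed $q$ and $n\to\infty$, the grid $\{0,\dots,q-1\}^n$ is shattered by $T_k(L)$ with $k=(1+o(1))q^{n-1}$.*

*Proof.* Suppose $T_k(L)$ shatters $G=\{0,\dots,q-1\}^n$. The grid points on a segment form a progression $z,z+v,z+2v,\dots$, where the coordinates of $v$ have no common factor.

Choose a prime $p$ with $2n<p\le4n$. Label a point positive if none of its coordinates is $-1$ modulo $p$. At least half of $G$ is positive. Some coordinate of $v$ is nonzero modulo $p$, so any $p$ consecutive terms of a progression include a negative point. Hence $|G|\le8nk$.

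Next put $N=nq^2$ and $s=\lceil3\log N\rceil+2$. Label $z$ positive if $\|z\|^2$ belongs to a uniformly random subset of $\{0,\dots,N-1\}$. Along a progression of $2s$ grid points, the squared length is a nonconstant quadratic. It takes at least $s$ distinct values and is determined by its first three. So the probability that some such progression is entirely positive is at most $N^32^{-s}\le1/4$. With probability at least $1/3$, at least a quarter of $G$ is positive. Hence $|G|\le8sk$.

With $\lambda=n\log q$, we have $\min(n,\log q)\le\sqrt\lambda$ and $\log n\le\log\lambda$. The two bounds give $|G|=O(k\sqrt{\log|G|})$, and the first claim follows.

For the second claim, fix $\delta>0$. The density Hales–Jewett theorem [10] says that, for large $n$, every subset of $G$ of density at least $\delta$ contains a combinatorial line. This is a set of $q$ points obtained by letting a nonempty set of coordinates run together from $0$ to $q-1$ while the others stay fixed. It is the intersection of $G$ with a segment. Remove such lines from the positive points for as long as possible, and cover each remaining point by a short segment of its own. This uses at most $q^{n-1}+\delta q^n$ segments. □

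## 4 Discussion

Passing to higher dimensions removes the linear barrier that Reyzin found for segments on planar grids. Reaching the bound of Blumer et al. also requires concepts of higher dimension, and for flats the dimension needed has order $\log\log k$.

We have not determined the constant in this threshold. It is $1$ for the cube, and it lies between $\log_32\approx0.63$ and $1$ when all grids are allowed. Replacing $3^d$ by $2^{(1+o(1))d}$ in Proposition 8 would show that it is $1$. Our argument does not extend directly to midpoints, because the squared lengths of a set of affinely independent points and of their midpoints satisfy no universal linear relation.

Proposition 9 also uses the fact that all sides of the grid are equal, and we do not know whether boxes with very different side lengths have a lower threshold. Finally, for segments the largest shattered grid may have any size between the superlinear lower bound and the $O(k\sqrt{\log k})$ upper bound of Proposition 10.
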